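# On the Existence of Exact Tests for Comparing Means from Log-Normal Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference of two log-normal means is a standard measure of effect for skewed and positive data. We prove that it admits no exact inference. At all sample sizes, every similar or unbiased test of a nonzero value of the difference has constant power, even if randomization is allowed. Hence there is no informative exact confidence set and no median-unbiased estimator. We then classify the regular polynomial hypotheses on the moments of several log-normal populations. Either all similar tests are trivial, or Wald-type tests, including robust ones, can be made exactly similar in large samples with arbitrarily small loss of efficiency. For hypotheses on the means, the second case occurs only when a monomial in the means is specified. Finally, we show that the smallest deviation from the nominal level that a useful test of the difference can have with $n$ observations is $\exp(-e^{\Theta(n)})$.

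## 1 Introduction

Medical costs, exposure levels and rainfall amounts are commonly modeled by log-normal distributions. Two such populations are usually compared through the ratio or the difference of their means. The difference is the relevant quantity when a saving in cost, or a margin in the original units, is at stake. Since each mean involves both parameters of its population, the usual normal theory does not apply.

For one log-normal mean, Land (1971) obtained exact optimal tests. For two means, Zhou et al. (1997) gave a large sample test and Gupta and Li (2006) a score test. Krishnamoorthy and Mathew (2003) treated both the ratio and the difference by generalized $p$-values; see also Abdollahnezhad et al. (2014). Basu et al. (2019) based a robust Wald-type test on the difference of the means, using the minimum density power divergence (MDPD) estimator of Basu et al. (1998). The levels of these two-sample tests are justified by asymptotics or simulation. This leaves open whether an exact test exists, as it does for two normal means (Scheffé 1943).

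The closest general results are those of Wijsman (1958) and Linnik (1968). They construct nontrivial similar tests in exponential families when the hypothesis is a polynomial relation among the natural parameters. This covers a specified ratio of log-normal means, but not a nonzero difference or the equality of two variances. Linnik's non-existence theorems for the Behrens–Fisher problem exclude only tests with certain regularity properties. Bahadur and Savage (1956) and Hoeffding (1977) exclude arbitrary tests, but in nonparametric families.

In this paper we settle the question. Consider $r$ independent samples of sizes $n_1,\dots,n_r$, with $n=\sum n_k$ and
$$\log X_{kj}\sim\mathcal N(\mu_k,s_k),\qquad M_k=E[X_{kj}]=e^{\theta_k},\qquad \theta_k=\mu_k+s_k/2 .$$
The parameter is $\eta=(\mu_1,s_1,\dots,\mu_r,s_r)\in\Lambda=(\mathbb R\times\mathbb R^+)^r$. A test is a measurable function $\phi$ of the data with values in $[0,1]$. Fix $\alpha\in(0,1)$. The test is *similar* on a null set $\Lambda_0$ if $E_\eta\phi=\alpha$ on $\Lambda_0$, and *trivial* if $E_\eta\phi=\alpha$ on all of $\Lambda$. Our leading case is $r=2$ and
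$$H_0:\ M_1-M_2=\Delta,\qquad \Delta\neq0. \tag{1}$$

Three of our tools are classical. The analytic continuation of power functions is Linnik's method. The use of Blaschke's condition to prove completeness comes from the proof of the Müntz–Szász theorem (Rudin 1987, Chapter 15). Our constructions follow Wijsman in multiplying a Laplace transform by a function that vanishes on the null set, and combine this with the equation of Stein (1972).

Section 2 collects analytic properties of power functions. Section 3 proves that (1) has only trivial similar tests. Section 4 gives a method for correcting the level of Wald-type tests. The classification is proved in Section 5 and the doubly exponential bounds in Section 6. Examples and conclusions follow in Sections 7 and 8. Throughout, $C$ and $c$ are positive constants that may change from line to line and do not depend on the sample sizes.

## 2 The power function: analytic properties

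Let $\mathbb H=\{s:\Re s>0\}$ and $\mathcal T=(\mathbb C\times\mathbb H)^r$. The joint density $p_\eta$ of the logarithms of the data extends holomorphically to $\eta\in\mathcal T$. Each $(\mu,s)\in\mathbb C\times\mathbb H$ can be written uniquely as
$$\mu=\mu^\circ+\sqrt{s^\circ}\,\frac{iy_1}{1+iy_2},\qquad s=\frac{s^\circ}{1+iy_2},$$
with $\mu^\circ,y_1,y_2$ real and $s^\circ>0$. Indeed, the natural parameter $(\mu/s,-1/(2s))$ then has real part $(\mu^\circ/s^\circ,-1/(2s^\circ))$, and its imaginary part is an invertible linear function of $(y_1,y_2)$. Doing this in each population, we write $\eta=\eta^\circ\star y$.

A Gaussian integration gives $|p_\eta|=R(\eta)\,p_{\eta^\circ}$, where $R=\prod_k\rho_k^{n_k}$, $\rho_k=\rho(\mu_k,s_k)$ and
$$\rho(\mu,s)=\Big(\frac{|s|}{\Re s}\Big)^{1/2}\exp\frac{(\Im\mu)^2}{2\Re s}=(1+y_2^2)^{1/4}\exp\frac{y_1^2}{2(1+y_2^2)}. \tag{2}$$
Hence, for a bounded statistic $S$, the expectation $E_\eta S$ is holomorphic on $\mathcal T$ and
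$$|E_\eta S|\le R(\eta)\,E_{\eta^\circ}|S|. \tag{3}$$

Although $\log\rho$ is quadratic in $\mu$, it grows only linearly along the complex lines $\mu=x+i\lambda s$, with $x,\lambda$ real. On these lines a power function cannot have many zeros.

**Lemma 1.** *Let $f$ be holomorphic on $\mathbb H$, with $|f(z)|\le(|z|/\Re z)^Ae^{A\Re z}$ for some $A>0$. If $f$ vanishes at points $z_j=jv+v_0+o(1)$, $j\to\infty$, where $\Re v>0$, then $f\equiv0$.*

*Proof.* The function $f(z)z^{-A}e^{-Az}$ is bounded on $\Re z>1$. Unless it vanishes identically, its zeros satisfy Blaschke's condition $\sum(\Re z_j-1)/|z_j|^2<\infty$. The given points do not. ∎

We also use the two-constants theorem in the following form. Let $D\subset\mathbb C^d$ be a domain and $K\subset D$ a compact set. Let $E\subset D$ be the image of a nondegenerate box in $\mathbb R^d$ under a map that is biholomorphic near the box. Then there is $\gamma>0$ such that
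$$\sup_K|f|\le\big(\sup_E|f|\big)^\gamma\quad\text{for all holomorphic } f \text{ with } |f|\le1\text{ on }D. \tag{4}$$
This follows from the one-variable theorem, applied in each coordinate, and a chain of polydiscs.

The next lemma is a converse to (3). In all asymptotic statements, $n\to\infty$ and $n_k/n\to w_k>0$.

**Lemma 2.** *Let $0<\kappa<1$. Let $F_n$ be holomorphic on $\mathcal T$, with $|F_n|\le CR^{1-\kappa}$ and $\sup_\Lambda|F_n|\to0$. Then, for large $n$, there are complex-valued statistics $\psi_n$ with $E_\eta\psi_n=F_n(\eta)$ on $\Lambda$ and $\sup|\psi_n|\to0$.*

*Proof.* In population $k$ put $y=u/\sqrt{n_k}$. If $\kappa n_k\ge8$, then (2) and Bernoulli's inequality give the integrable bound
$$\rho_k^{-\kappa n_k}\le(1+\kappa u_2^2/8)^{-2}\exp\Big(-\frac{\kappa u_1^2}{2(1+u_2^2)}\Big). \tag{5}$$

Write $p_\eta=e^{\omega\cdot t}/Z(\omega)$, where $\omega$ is the natural parameter and $t$ consists of the sums $t_{k1}$ and sums of squares $t_{k2}$ of the logarithms. Then $Z(\omega)=\int h(t)e^{\omega\cdot t}dt$ for a function $h\ge0$, and $|Z(\omega)|=Z(\Re\omega)/R$. By (5), $F_nZ$ is bounded and integrable on the planes $\Re\omega=\text{const}$, locally uniformly in $\Re\omega$.

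A holomorphic function on a tube whose $L^2$ norms on these planes are bounded is the Laplace transform of a single function (Stein and Weiss 1971, Chapter III, Theorem 2.3). Thus
$$q(t)=(2\pi)^{-2r}\int F_nZ\,e^{-\omega\cdot t}\,d(\Im\omega)$$
does not depend on $\Re\omega$. For every real $\omega$ we have $|q(t)|\le CZ(\omega)e^{-\omega\cdot t}\prod s_k^{-3/2}$, the last factor being the Jacobian of the change to $y$. So the Laplace transform of $q$ converges absolutely and equals $F_nZ$.

If $t_{k2}\le t_{k1}^2/n_k$ for some $k$, take $\mu_k=t_{k1}/n_k$ and let $s_k\to0$ in the last bound. This gives $q(t)=0$. For all other $t$ we have $h(t)>0$, so $\psi_n=q/h$ has expectation $F_n$. We set $\psi_n=0$ on degenerate samples.

The function $h$ is given by the formula for $q$ with $F_n=1$. Evaluating both formulas on the plane through the maximum likelihood estimator (MLE) $\hat\eta$, we get
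$$\psi_n=\frac{\int F_n(\hat\eta\star y)\Phi(y)\,dy}{\int\Phi(y)\,dy},\qquad \Phi(y)=\prod_k\Big\{\frac{1}{\sqrt{1+iy_{k2}}}\exp\Big(\frac{iy_{k2}}2-\frac{y_{k1}^2}{2(1+iy_{k2})}\Big)\Big\}^{n_k},$$
where $|\Phi|=1/R$. Change variables to $u$. Then $\Phi\to\prod_k\exp(-u_{k1}^2/2-u_{k2}^2/4)$, and both integrands are dominated by means of (5).

Take any sequence of values of $\hat\eta$. The functions $u\mapsto F_n(\hat\eta\star y)$ extend holomorphically to complex $u$. By the first expression in (2), they are eventually uniformly bounded on each compact subset of $\mathbb C^{2r}$. They tend to zero for purely imaginary $u$, since $\hat\eta\star y$ is then real. By Montel's theorem they tend to zero for every $u$. Dominated convergence finishes the proof. ∎

## 3 Non-existence of exact tests for the difference

One unknown scale factor is already enough for the impossibility, so we include the general linear model.

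**Theorem 1.** *Let $\Delta\ne0$. Consider either of the following models, with arbitrary sample sizes:*

*i) the two-sample model of Section 1;*

*ii) log-data distributed as $\mathcal N(A\beta,\tau\Sigma)$, with $A$ and $\Sigma>0$ known and $\beta\in\mathbb R^p$, $\tau>0$ unknown. Here $\log M_k=\theta_k=\ell_k^T\beta+v_k\tau$, where $\ell_1,\ell_2$ are linearly independent and $v_1,v_2\ge0$.*

*If the power of a test equals $\alpha$ on a nonempty relatively open subset of $\{M_1-M_2=\Delta\}$, then it equals $\alpha$ at every parameter value.*

*Proof.* Consider ii), and assume by symmetry that $\Delta>0$. Let $F(\beta,\tau)$ be the power minus $\alpha$, continued to $\mathbb C^p\times\mathbb H$.

The smooth curve $\mathcal C=\{e^{\theta_1}-e^{\theta_2}=\Delta\}\subset\mathbb C^2$ is connected. To see this, note that $e^{\theta_2}$ is a covering map from $\mathcal C$ onto $\mathbb C\setminus\{0,-\Delta\}$, whose fibers are cosets of $(2\pi i\mathbb Z)^2$. Loops around the two punctures add $(0,2\pi i)$ and $(2\pi i,0)$.

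In linear coordinates that include $\theta_1,\theta_2,\tau$, the complex null set is the connected manifold $\mathcal C\times\mathbb C^{p-2}\times\mathbb H$. The function $F$ vanishes on an open set of its real points, and so on all of it.

Fix a real $\beta$, a number $\lambda>0$, and a real vector $b$ with $\ell_1^Tb=1$ and $\ell_2^Tb=0$. Put $f(z)=F(\beta+i\lambda zb,z)$. Applying (2) to each coordinate of the log-data multiplied by $\Sigma^{-1/2}$ gives
$$|f(z)|\le(|z|/\Re z)^{n/2}\exp\big(\lambda^2|\Sigma^{-1/2}Ab|^2\,\Re z/2\big).$$

On this line $\theta_1=\ell_1^T\beta+(v_1+i\lambda)z$ and $\theta_2=\ell_2^T\beta+v_2z$. For large $\Re z$ we can write $\Delta+e^{\theta_2}=\exp(v_2z+c_0+\epsilon(z))$, where $c_0$ is constant and $\epsilon$ is holomorphic and tends to zero uniformly as $\Re z\to\infty$. Therefore $f(z)=0$ whenever
$$(v_1-v_2+i\lambda)z=c_0-\ell_1^T\beta+2\pi ij+\epsilon(z),\qquad j\in\mathbb Z .$$
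The number $v=2\pi i/(v_1-v_2+i\lambda)$ has positive real part. By Rouché's theorem, the equation has solutions $z_j=jv+v_0+o(1)$ as $j\to+\infty$. Lemma 1 gives $f\equiv0$. Taking $z=\tau$ and letting $\lambda\to0$, we obtain $F(\beta,\tau)=0$.

In i), fixing $s_2/s_1$ gives a model of type ii). The given open set meets this model for an interval of values of the ratio. So the power equals $\alpha$ on an open subset of $\Lambda$, and hence everywhere by analyticity. ∎

**Corollary 1.** *In these models the following hold, with randomization allowed.*

*i) Every unbiased test of $M_1-M_2=\Delta$ or of $M_1-M_2\le\Delta$, where $\Delta\neq0$, is trivial.*

*ii) A confidence set for $M_1-M_2$ whose coverage is identically $1-\alpha$ contains each $\Delta\ne0$ with probability $1-\alpha$, whatever the true parameter. Its expected length is infinite.*

*iii) $M_1-M_2$ has no median-unbiased estimator.*

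*Proof.* By continuity, an unbiased test is similar on $\{M_1-M_2=\Delta\}$, which gives i). For ii), apply Theorem 1 to the test that rejects when $\Delta$ is not covered, and integrate over $\Delta$.

For iii), suppose that $\hat\Delta$ is median-unbiased. The distributions of the model are mutually absolutely continuous, so the atoms of $\hat\Delta$ form one fixed countable set. For $\Delta\neq0$ outside that set, $P(\hat\Delta\le\Delta)=1/2$ whenever $M_1-M_2=\Delta$. By Theorem 1 this holds at every parameter value. Letting $\Delta\to\infty$ gives a contradiction. ∎

## 4 Calibration of Wald-type tests

Every moment $E[X_{k1}^j]$ is a monomial in $e^{\mu_k}$ and $e^{s_k/2}$, and so is the median. This suggests the following class of hypotheses.

**Definition 1.** A *moment hypothesis* is a set $\Lambda_0=\{\eta\in\Lambda:m(\eta)=0\}$, where
$$m(\eta)=P(e^{\mu_1},e^{s_1/2},\dots,e^{\mu_r},e^{s_r/2})$$
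and $P$ is a real polynomial, irreducible over $\mathbb C$. We require that $\Lambda_0$ be nonempty and connected, and that $\nabla m\ne0$ on $\Lambda_0$.

Let $N$ be standard normal, with upper $\alpha$ point $z_\alpha$. Let $\varphi$ be the indicator of $\{|z|>z_{\alpha/2}\}$ or of $\{z>z_\alpha\}$, and put $\Pi(\zeta)=E\varphi(\zeta+N)$. Let $\sigma_0^2(\eta)$ be the asymptotic variance of $\sqrt n\,m(\hat\eta)$ for the MLE. We call tests $\phi_n^0$ *Wald-type* if, for some positive continuous function $\sigma\ge\sigma_0$,
$$E_\eta\phi_n^0-\Pi\big(\sqrt n\,m(\eta)/\sigma(\eta)\big)\to0\quad\text{uniformly on compact subsets of }\Lambda. \tag{6}$$

This is the locally uniform form of the limit theorems of Basu et al. (2019). By the delta method, it holds for the Wald statistic of any estimator that is locally uniformly asymptotically normal, with continuous covariance matrix. The inequality $\sigma\ge\sigma_0$ is then the information bound (Hájek 1970), and adding $|m|$ makes $\sigma$ positive without affecting (6). Examples are the MLE and, by equivariance, the MDPD estimator fitted to the logarithms.

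**Definition 2.** Fix a compact set $K\subset\Lambda$ and $\kappa\in(0,1)$. The *subsample* consists of the first $\lfloor(1-\kappa)n_k\rfloor$ observations of each sample, and $n'$ is its total size. Let $\phi_n'$ be a Wald-type test applied to the subsample. Let $\tilde\eta$ be formed from the medians and squared normalized median absolute deviations of its logarithms. A *calibration* of $\phi'_n$ is a sequence of tests $\phi_n$ such that
$$\sup|\phi_n-\phi_n'|\to0,$$
where the supremum is over all data sets with $\tilde\eta\in K$.

**Remark 1.** The supremum includes data sets with arbitrarily large outliers. So a calibration has the same limiting level and power as $\phi_n'$ under any contamination that keeps $\tilde\eta$ in $K$ with probability tending to one. In this sense it retains the robustness of $\phi_n'$. Its Pitman efficiency relative to the full-sample test is $1-\kappa$ in the interior of $K$.

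**Proposition 1.** *Suppose that for every compact $U\subset\mathcal T$ there is a holomorphic function $a$ on $\mathcal T$ with the following properties.*

*i) On $\Lambda$ we have $a=bm$, where $b$ is continuous and has no zeros in $U\cap\Lambda$.*

*ii) For every $\delta>0$ there are holomorphic functions $a_n$ on $\mathcal T$ such that, for large $n$,*
$$|a_n|\le e^{\delta n}R^\delta\ \text{ on }\mathcal T,\qquad |a_n-a|\le1/n\ \text{ on }U. \tag{7}$$

*Then, given $K$, $\kappa$ and a Wald-type test, there are $U$, $\delta$ and a calibration such that, for large $n$,*
$$|E_\eta\phi_n-\alpha|\le C\sqrt n\,|a_n(\eta)|\quad\text{for all }\eta\in\Lambda.$$

*Proof.* Choose a continuous $\chi:\Lambda\to[0,1]$ with compact support and $\chi=1$ on $K$. Let $K_1\subset\Lambda$ be a compact neighborhood of that support. Take the compact set
$$U=\{\eta\in\mathcal T:\eta^\circ\in K_1,\ \max_k\rho_k\le2\},$$
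and write $\zeta_n=\sqrt{n'}\,m(\eta)/\sigma(\eta)$.

*Step 1: localization.* Put $\phi_n^1=\alpha+\chi(\tilde\eta)(\phi_n'-\alpha)$ and $F_n^1=E_\eta\phi_n^1-\alpha$. Since only the subsample is used, (3) gives $|F_n^1|\le R^{1-\kappa}$. By (6) and the consistency and equivariance of $\tilde\eta$,
$$F_n^1(\eta)=\chi(\eta)\{\Pi(\zeta_n)-\alpha\}+o(1)\quad\text{uniformly on }\Lambda. \tag{8}$$

*Step 2: approximate division by $a$.* Let
$$f(z)=e^{z^2/2}\int_z^\infty(\varphi(t)-\alpha)e^{-t^2/2}dt .$$
Then $zf-f'=\varphi-\alpha$, and Gaussian integration by parts gives $\zeta Ef(\zeta+N)=\Pi(\zeta)-\alpha$. Also $f$ and $zf$ are bounded and continuous, with $zf(z)\to\Pi(\pm\infty)-\alpha$ as $z\to\pm\infty$.

Let $\hat\eta$ now be the MLE from the subsample, and take $N$ independent of the data. Define
$$Y=\frac{\sqrt{n'}\,m(\hat\eta)+\sqrt{\sigma^2(\hat\eta)-\sigma_0^2(\hat\eta)}\,N}{\sigma(\hat\eta)},\qquad S=\frac{\sqrt{n'}\,\chi(\hat\eta)f(Y)}{b(\hat\eta)\sigma(\hat\eta)},\qquad G_n=E_\eta S,$$
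with $S=0$ when $\chi(\hat\eta)=0$. Then $|S|\le C\sqrt n$ and $|G_n|\le R^{1-\kappa}E_{\eta^\circ}|S|$.

For $\eta\in\Lambda\setminus K_1$, the event $S\ne0$ requires some standardized sample mean or variance to deviate from $0$ or $1$ by a fixed amount. So for some $\delta_0>0$ and all large $n$,
$$E_\eta|S|\le e^{-\delta_0n},\qquad\eta\in\Lambda\setminus K_1. \tag{9}$$
For $\eta\in K_1$, the boundedness of $f$ and $zf$ gives
$$|m(\eta)S|\le C(1+|N|+\sqrt n\,|\hat\eta-\eta|), \tag{10}$$
and the right side is uniformly bounded in $L^2$.

Consider any convergent sequence of parameters in $K_1$ along which $\zeta_n\to\zeta\in[-\infty,\infty]$. If $\zeta$ is finite, $Y$ converges in law to $\zeta+N$. Otherwise $Y/\zeta_n\to1$ in probability. In both cases, the properties of $f$ and the uniform integrability in (10) give $aG_n-\chi(\eta)\{\Pi(\zeta_n)-\alpha\}\to0$. This convergence is therefore uniform on $K_1$. Together with (7), (8) and (9), it shows that for $\delta<\delta_0$,
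$$\sup_\Lambda|F_n^1-a_nG_n|\to0 .$$

*Step 3: a bound on $\mathcal T$.* For small $\delta\le\kappa/4$, we claim that $|a_nG_n|\le CR^{1-\kappa/2}$. There are three cases.

- If $\eta^\circ\notin K_1$, the claim follows from (7) and (9).
- If $\eta^\circ\in K_1$ and $\eta\notin U$, then $|a_nG_n|\le C\sqrt n\,e^{\delta n}R^{1-3\kappa/4}$ and $R\ge2^{\min n_k}$. This suffices for small $\delta$.
- If $\eta=\eta^\circ\star y\in U$, then $|a_n(\eta)|\le C(|m(\eta^\circ)|+|y|)+1/n$. By (10), $|a_nG_n|\le C(1+\sqrt n|y|)R^{1-\kappa}$. This suffices because $\log R\ge cn|y|^2$ on $U$.

*Step 4: correction.* Lemma 2, with $\kappa/2$ in place of $\kappa$, gives $\psi_n$ with expectation $F_n^1-a_nG_n$ and $\epsilon_n=\sup|\psi_n|\to0$. Put
$$\phi_n=\alpha+\frac{\phi_n^1-\alpha-\Re\psi_n}{1+\epsilon_n/\min(\alpha,1-\alpha)} .$$
This takes values in $[0,1]$ and is a calibration. Finally, $|E_\eta\phi_n-\alpha|\le|a_nG_n|\le C\sqrt n\,|a_n|$ on $\Lambda$. ∎

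## 5 The hypotheses that admit exact tests

Suppose that $P$ involves some $e^{\mu_k}$, say $e^{\mu_1}$. Write $\eta=(\mu_1,\nu)$, where $\nu\in\mathcal T'=\mathbb H\times(\mathbb C\times\mathbb H)^{r-1}$, and
$$m=\sum_{j=0}^dc_j(\nu)e^{j\mu_1},\qquad c_d\not\equiv 0.$$
Let $\mathcal D\subset\mathcal T'$ be the zero set of the product of $c_0$, $c_d$ and the discriminant of this polynomial in $e^{\mu_1}$. By irreducibility, the product is a nonzero polynomial in the remaining exponentials, coprime to $P$. Their common zeros have dimension at most $2r-2$, whereas $\Lambda_0$ has dimension $2r-1$. So there is $\eta^*=(\mu_1^*,\nu^*)\in\Lambda_0$ with $\nu^*\notin\mathcal D$.

Near $\eta^*$ the hypothesis can be solved as
$$\mu_1=g(\nu).$$
The function $g$ continues analytically along every path in $\mathcal T'\setminus\mathcal D$. We call the resulting functions its *branches*. Note that the paths must keep $\Re s_k>0$.

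**Theorem 2.** *Let $\Lambda_0$ be a moment hypothesis.*

*a) If $g$ has infinitely many branches, then every similar test is trivial, at all sample sizes.*

*b) If $g$ has finitely many branches, or if $P$ involves no $e^{\mu_k}$, then for all $K$ and $\kappa$ every Wald-type test has a calibration that is exactly similar on the whole of $\Lambda_0$ for all large $n$.*

*Proof.* a) Let $F$ be the power of a similar test minus $\alpha$. By analytic continuation, $F(g(\nu),\nu)=0$ for every branch. Since $e^g$ has at most $d$ branches, two branches of $g$ differ by $2\pi iL$ for some integer $L\ge1$. Each is a continuation of the other, so the set of all branches is invariant under addition of $2\pi iL$.

Fix real parameters $\nu''$ for populations $2,\dots,r$ such that the polynomial defining $\mathcal D$ is not identically zero in $e^{s_1/2}$. Such values are dense. Some right half-plane of values of $s_1$ then avoids $\mathcal D$. On it choose a branch. The Puiseux expansion at infinity of $e^g$, as an algebraic function of $e^{s_1/2}$, gives
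$$g(s_1,\nu'')=qs_1+q_0+o(1)\quad\text{uniformly as }\Re s_1\to\infty,$$
with $q$ rational.

For real $x$ and $\lambda>0$, the function $f(z)=F(x+i\lambda z,z,\nu'')$ satisfies the growth condition of Lemma 1, by (3). It vanishes whenever $x+i\lambda z=g(z,\nu'')+2\pi iLj$. Rouché's theorem gives zeros $z_j=jv+v_0+o(1)$ with $v=2\pi iL/(i\lambda-q)$, and $\Re v>0$. Hence $f\equiv0$. Letting $\lambda\to0$ and using continuity in $\nu''$, we get $F=0$ on $\Lambda$.

b) Suppose first that there are finitely many branches $g_1,\dots,g_L$. Put $Q=2+|\nu|+\sum_k1/\Re s_k$. We claim that
$$|g_l(\nu)|\le CQ^7,\qquad\nu\notin\mathcal D. \tag{11}$$

Restrict all functions to the complex line $\nu^*+t(\nu-\nu^*)$. With $h=cQ^{-2}$ and $c$ small, this line stays in $\mathcal T'$ for $t$ within distance $2h$ of $[0,1]$. It meets $\mathcal D$ in a discrete set. At a point $t_0$ of that set, the Puiseux series of $e^{g_l}$ has leading exponent zero, since otherwise circling $t_0$ would produce infinitely many branches. The $g_l$ therefore have finite limits at $t_0$. It follows that symmetric holomorphic functions of them are holomorphic in $t$, and that $u(t)=\max_l|\Re g_l|$ is subharmonic.

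For $|t|\le2$ we have $|c_j|\le e^{CQ}$. Cauchy's bound for the roots of a polynomial, and for their reciprocals, gives
$$u\le CQ-\log|c_0c_d| .$$
For $C$ large, the right side is nonnegative and superharmonic on $|t|<2$, and it is $O(Q)$ at $t=0$. Its integral over this disc is thus $O(Q)$. The mean value inequality now gives $u\le A:=CQ^5$ within distance $h$ of $[0,1]$.

Let $t_0,t_1\in[0,1]$ with $|t_1-t_0|\le h/2$, and let $z$ be the value of a branch at $t_1$. The function
$$\prod_l\frac{g_l-z}{g_l-z-4A}$$
is holomorphic and bounded by $1$ on $|t-t_0|<h$, and vanishes at $t_1$. By the Schwarz–Pick lemma its modulus at $t_0$ is at most $1/2$. Some factor therefore has modulus at most $2^{-1/L}$, which gives $|g_l(t_0)-z|\le CA$. Going from $t=1$ to $t=0$ in $O(1/h)$ such steps proves (11).

By (11) and Riemann's extension theorem, $a_0=\prod_l(\mu_1-g_l(\nu))$ is holomorphic on $\mathcal T$. The quotient $m/a_0$ is holomorphic for $\nu\notin\mathcal D$, since the $g_l(\nu)$ are distinct zeros of $m(\cdot,\nu)$. It is locally bounded by the maximum principle in $\mu_1$, and so is holomorphic on $\mathcal T$.

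The function $a_0$ vanishes on $\Lambda_0$ near $\eta^*$, hence on all of the connected analytic manifold $\Lambda_0$. Since $\nabla m\neq0$ on $\Lambda_0$ and $m\neq0$ elsewhere, $m/a_0$ has no zeros in $\Lambda$.

If $P$ involves no $e^{\mu_k}$, put $a_0=m$ instead. In both cases, for some integer $p$,
$$|a_0|\le C\prod_k\big\{(1+|\mu_k|)(1+|s_k|+1/\Re s_k)\,e^{\Re s_k}\big\}^p .$$
Given $U$, choose $\epsilon\in(0,1]$ with $\epsilon|\mu_k|<\pi$ on $U$, and put
$$a=a_0\prod_k\Big\{\frac{\sin\epsilon\mu_k}{\mu_k}\cdot\frac{s_ke^{-2s_k}}{(1+s_k)^2}\Big\}^p .$$
Since $|\Im\mu|\le(\Im\mu)^2/\Re s+\Re s$, we have $|a|\le C\prod_k\rho_k^{2p}$. Proposition 1 therefore applies with $a_n=a$, which vanishes on $\Lambda_0$. ∎

For hypotheses on the means alone, the criterion becomes explicit.

**Corollary 2.** *Let $\Lambda_0$ be a moment hypothesis with $m=P_0(M_1,\dots,M_r)$ for a polynomial $P_0$. Case b) holds if and only if*
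$$\Lambda_0=\{M_1^{j_1}\cdots M_r^{j_r}=c\}$$
*for some $c>0$ and integers $j_k$, not all zero. In every other case all similar tests are trivial.*

*Proof.* If $\Lambda_0$ has this form, then $g$ is affine and has one branch.

Conversely, assume case b). Let $X$ be the zero set of $P_0$ in $(\mathbb C\setminus\{0\})^r$, with the points corresponding to $\mathcal D$ removed. It is a connected manifold, because $P_0$ is irreducible. The vectors of winding numbers of $(M_1,\dots,M_r)$ along loops in $X$ form a subgroup $\Gamma\subset\mathbb Z^r$.

If $\Gamma$ had rank $r$, it would contain some $(L,0,\dots,0)\neq0$. With the $s_k$ held fixed, the corresponding loop would give a closed path of $\nu$ along which $g$ increases by $2\pi iL$. This is excluded in case b).

So a nonzero integer vector $(j_k)$ is orthogonal to $\Gamma$, and $\prod M_k^{j_k}$ has winding number zero along every loop in $X$. This monomial must be constant on $X$. Otherwise it would be nonconstant on some algebraic curve in $X$, and would have a zero on the smooth completion of that curve, around which it winds. Thus $\Lambda_0$ coincides near $\eta^*$ with a hyperplane $\sum j_k\theta_k=\log c$. By analyticity and connectedness, the two sets are equal. ∎

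## 6 The best attainable accuracy of the level

We now determine how close to similar a useful test of (1) can be. We begin with a quantitative form of Theorem 1.

**Theorem 3.** *Let $O$ be a nonempty relatively open subset of the null set of (1), and let $K\subset\Lambda$ be compact. There are $C,c>0$, depending only on $\Delta$, $O$ and $K$, with the following property. For all sample sizes, every test with $|E_\eta\phi-\alpha|\le\varepsilon<1$ on $O$ satisfies*
$$\sup_K|E_\eta\phi-\alpha|\le e^{Cn}\big(\log(1/\varepsilon)\big)^{-c}.$$

*Proof.* By relabeling the samples and rescaling the data, assume that $\Delta=2$. Write the power minus $\alpha$ as $F(\theta_1,s_1,\theta_2,s_2)$. The function $h(\theta)=\log(2+e^\theta)$ is holomorphic on the union of $\{|\Im\theta|<\pi\}$ and $\{\Re\theta<0\}$. On the latter half-plane it is bounded and has period $2\pi i$.

Put $f(s_1,\theta,s)=F(h(\theta),s_1,\theta,s)$. By (3) and (4),
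$$|f|\le e^{Cn}\varepsilon^\gamma\quad\text{for }s_1\in[1,2],\ \ |\theta+2|\le1,\ \ |s-2|\le1. \tag{12}$$

*Step 1: propagation along the complex null set.* Fix $s_1\in[1,2]$, $x\in[-2,-1]$, $y\in[-4,-3]$ and an integer $J\ge2$. For $1\le j\le J$ let
$$\vartheta_j=x+2\pi ij,\qquad z_j=\frac{\vartheta_j-y}{1/2+i}.$$
Then $5j\le\Re z_j\le|z_j|\le7j$ and $|\arg z_j|<\pi/6$. By (3), $|f(s_1,\cdot,\cdot)|\le e^{CnJ^2}$ on
$$\{\Re\theta<0,\ |\theta|<20J\}\times\{|\arg s|<\pi/3,\ 1/2<|s|<20J\}.$$

In these two planar domains, $\vartheta_j$ and $z_j$ can be reached from the discs in (12) by chains of $O(\log J)$ discs. We require that each disc lie in the double of the preceding one, and that its quadruple lie in the domain. Such chains are obtained by taking radii proportional to the distance to the boundary. For $\theta$, move left by $J$, then up, then right. For $s$, move along a ray.

By the three-circles theorem, each step at worst halves the exponent of $\varepsilon$. Applying this first in $\theta$ and then in $s$ gives, for a constant $A$,
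$$|f(s_1,\vartheta_j,z_j)|\le\varepsilon_1:=e^{CnJ^2}\varepsilon^{J^{-A}},\qquad1\le j\le J .$$

*Step 2: a finite Blaschke product.* Put
$$G(z)=F\big(h(x),s_1,y+(1/2+i)z,z\big)\,z^{-n_2/2}e^{-n_2z/2}.$$
On this line $\mu_2=y+iz$, so (3) gives $|G|\le1$ for $\Re z>1$. Since $h(\vartheta_j)=h(x)$, we have $|G(z_j)|\le\varepsilon_1$.

Map $\Re z>1$ onto the unit disc by $\zeta=1-2/z$. The images $\zeta_j$ of the $z_j$ are at least $cJ^{-2}$ apart and satisfy $1-|\zeta_j|^2\ge c/j$. The Lagrange polynomial interpolating $G$ at these points is therefore bounded on the disc by $\varepsilon_2=e^{CJ^2}\varepsilon_1$. Subtracting it and applying the maximum principle gives
$$|G|\le\varepsilon_2+(1+\varepsilon_2)|B|,$$
where $B$ is the Blaschke product with zeros $\zeta_1,\dots,\zeta_J$. For $z\in[2,3]$,
$$|B|^2\le\prod_j\Big\{1-\tfrac14(1-|\zeta|^2)(1-|\zeta_j|^2)\Big\}\le J^{-c}.$$

*Step 3: choice of $J$.* Take $J=\lfloor(\log(1/\varepsilon))^{1/(A+4)}\rfloor$, and let $C'$ be a large constant. If $J<C'n$, the asserted bound exceeds $1$ for a suitable $C$, and there is nothing to prove. Otherwise $\varepsilon_2\le\exp(CnJ^2-J^4)\le1/J$. Hence $|F|\le e^{Cn}J^{-c}$ at all points $(h(x),s_1,y+(1/2+i)z,z)$ with $x,s_1,y,z$ in the above real intervals. These points form a biholomorphic image of a real box. One more application of (3) and (4) proves the theorem. ∎

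Thus a test whose power differs from $\alpha$ by a fixed amount somewhere on $K$ must have $\varepsilon\ge\exp(-e^{Cn})$. The next theorem shows that this order is attained, uniformly over the whole null set.

**Theorem 4.** *For every moment hypothesis, all $K$ and $\kappa$, and every Wald-type test, there are a calibration and a constant $c>0$ such that, for large $n$,*
$$\sup_{\Lambda_0}|E_\eta\phi_n-\alpha|\le\exp(-e^{cn}).$$

*Proof.* We verify the conditions of Proposition 1. Let $d$ be the degree of $P$, and put
$$W(\mu)=\int_{\mathbb R}e^{i\xi\mu-B\cosh(\xi/d)}d\xi,\qquad a=m\prod_kW(\mu_k).$$
As $B\to\infty$, $W/W(0)\to1$ locally uniformly. Given $U$, fix $B\ge1$ so that no $W(\mu_k)$ vanishes on $U$. For $0\le j\le d$, a shift of contour gives
$$e^{j\mu}W(\mu)=\int_{\mathbb R}e^{i\xi\mu-B\cosh((\xi+ij)/d)}d\xi .$$
The shift is justified because $\Re\cosh((\xi+it)/d)\ge\frac12\cosh(\xi/d)$ for $0\le t\le d$.

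Let $\lambda\in(0,1)$ be small and $T=\lambda^2n$. Let $W_j$ be the last integral restricted to $|\xi|\le T$. Then $|W_j(\mu)|\le Ce^{T|\Im\mu|}$. On every fixed horizontal strip, $e^{j\mu}W(\mu)$ is bounded and, for large $n$,
$$|W_j(\mu)-e^{j\mu}W(\mu)|\le\exp(-e^{T/(2d)}). \tag{13}$$

Next put $V(s)=e^{-Ts}\sum_{0\le l\le\lambda n}(Ts)^l/l!$. Termwise comparison with the exponential series gives, on $\mathbb H$,
$$|V(s)|\le\Big(\frac{2|s|}{\Re s}\Big)^{\lambda n}e^{-T\Re s/2},\qquad|1-V(s)|\le2^{-\lambda n}e^{3T|s|}. \tag{14}$$

The function $a$ is a finite linear combination of products $\prod_ke^{j_k\mu_k}W(\mu_k)e^{l_ks_k/2}$ with $0\le j_k,l_k\le d$. Define $a_n$ by replacing each such product with
$$\prod_kW_{j_k}(\mu_k)\,e^{l_ks_k/2}\,V(s_k).$$
We have $T|\Im\mu|\le\lambda n(\Im\mu)^2/\Re s+T\Re s/4$. So once $T\ge2d$, (14) bounds the $k$-th factor by $C2^{\lambda n}\rho_k^{2\lambda n}$. For small $\lambda$, this is the first condition in (7).

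On $\Lambda\cup U$, the factors $e^{l_ks_k/2}V(s_k)$ are at most $C^n$ in modulus. Hence (13) gives
$$\Big|a_n-a\prod_kV(s_k)\Big|\le\exp(-e^{cn})\quad\text{on }\Lambda\cup U. \tag{15}$$
For small $\lambda$, (14) shows that $V(s_k)\to1$ exponentially fast on $U$. This proves the second condition in (7). On $\Lambda_0$ we have $a=0$, so (15) gives $|a_n|\le\exp(-e^{cn})$. Proposition 1 completes the proof, with a smaller $c$. ∎

**Corollary 3.** *Fix an alternative to (1). Let $\varepsilon_n^*$ be the infimum of $\sup_{\Lambda_0}|E_\eta\phi-\alpha|$ over all tests with power at least $(1+\alpha)/2$ at that alternative. Then, for large $n$,*
$$\exp(-e^{Cn})\le\varepsilon_n^*\le\exp(-e^{cn}).$$

*Proof.* The lower bound follows from Theorem 3. For the upper bound, apply Theorem 4 to the two-sided Wald test, with $K$ a compact neighborhood of the alternative. ∎

## 7 Examples

**Example 1 (Linear contrasts):** Consider a nonempty hypothesis $\sum c_kM_k=\Delta$, with some $c_k\ne0$. On a hyperplane in $\theta$, at most one pair among $\theta_1,\dots,\theta_r,0$ can differ by a constant. By linear independence of exponentials, the null set is such a hyperplane only when exactly two of $c_1,\dots,c_r,\Delta$ are nonzero. By Corollary 2, these are the only contrasts with nontrivial similar tests. In particular, there are none for $M_1=(M_2+M_3)/2$, or for the absence of additive interaction, $M_1-M_2=M_3-M_4$. The hypothesis $M_1=M_2$ of Basu et al. (2019) is in case b).

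**Example 2 (Variances):** Equality of two log-normal variances can be written as
$$\mu_1=\mu_2+s_2-s_1+\tfrac12\log(1-e^{-s_2})-\tfrac12\log(1-e^{-s_1}).$$
The right side is single-valued for $\Re s_1,\Re s_2>0$. So case b) holds, although this is not a polynomial relation among the natural parameters. A nonzero difference of the variances gives a logarithmic branch point in $\mu_2$, and is in case a).

**Example 3 (Medians and coefficients of variation):** Let $\Delta\ne0$. The hypothesis $e^{\mu_1}-e^{\mu_2}=\Delta$ on the medians is in case a). The hypothesis $e^{s_1}-e^{s_2}=\Delta$ on the squared coefficients of variation is in case b).

## 8 Conclusion

The ratio and the difference of two log-normal means behave alike in first-order asymptotics, but only the ratio admits nontrivial exact tests of each of its values. For a general moment hypothesis, the existence of such tests is decided by counting the branches of one analytic function. For the difference, the unavoidable error in the level is doubly exponentially small, and this order is attained by tests that retain the robustness of a given Wald-type test.

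The impossibility results hold at every sample size and for all tests, but they do not exclude conservative procedures. The positive results are existence theorems. Their tests are randomized, require large samples, and have their power guaranteed on a compact set chosen in advance. We make no claim about their numerical performance in small samples.
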